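# Quasi-Association of Non-Gaussian Linear Processes and Functional Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We ask when a linear process with i.i.d. innovations of finite variance is quasi-associated. It is so for every innovation law exactly when no autocovariance is a sum containing terms of both signs. If the cancellation in these sums is uniformly partial, it is so for an explicit class of non-Gaussian laws, under a bound that is attained by moving averages of order two. In the opposite direction, for almost every causal ARMA model whose dominant autoregressive root is not real, quasi-association holds only for Gaussian innovations. For every causal AR(2) model we determine whether all, some or no non-Gaussian laws are admissible. Finally, a functional autoregression whose scalar non-Gaussian noise has all moments and excites a simple dominant irrational rotation is quasi-associated relative to no orthonormal basis.

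**Keywords:**

- *quasi-associated variables; linear process; ARMA model; functional autoregression; single index; characterization of the normal law.*

**AMS Subject Classification:**

- 60E15, 60G10, 62E10, 62M10.

## 1. INTRODUCTION

Quasi-association was introduced by [4] and extended to Hilbert spaces by [6]. It bounds the covariance of Lipschitz functions of two groups of observations by the covariances of the observations themselves. It has become a common substitute for strong mixing in functional data analysis: see [7] for kernel regression and [1] for the single functional index model.

The standard examples are the positively or negatively associated sequences [2] and the Gaussian sequences [16]. The simulation in [1] rests on the first class. Its curves are driven by an autoregression with binomial innovations, which has positive moving average coefficients and is therefore associated [9]. For Gaussian innovations the signs of the coefficients are irrelevant. This raises the question studied here: *which linear filters keep a non-Gaussian noise quasi-associated?*

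It is known that linear processes satisfy weaker covariance inequalities, whose weights need not be the true covariances; see [8] and [3]. To our knowledge, the question has not been treated for quasi-association itself. Assuming i.i.d. innovations of finite variance, we find three regimes.

- A filter admits every innovation law if and only if its autocovariances involve no cancellation (Theorem 4.1).
- A filter with uniformly partial cancellation admits an explicit neighbourhood of the normal law (Theorem 4.2).
- A causal filter that behaves like a damped irrational rotation admits only the normal law, under a generic phase condition (Theorem 4.3).

The third regime contains almost every causal ARMA model with a non-real dominant root. For a causal AR(2) model with non-real roots $\rho e^{\pm\mathrm i\omega}$, $0<\omega<\pi$, the answer is arithmetic. Every law is admissible exactly when $\omega$ is $\pi/3$, $\pi/2$ or $2\pi/3$, and only the normal law is admissible when $\omega/\pi$ is irrational. Theorem 4.4 gives a Hilbert space version of the rigidity, for scalar noise with all moments.

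Several of our tools are classical. Theorem 4.2 extends the result of [16], for linear processes, by Gaussian interpolation [10]. Deriving normality from a constant regression between linear forms goes back to the theory presented in [11]; related time series results are in [17] and [15]. Our cumulant version of that argument needs moments of all orders, and the main new step is to show that quasi-association itself supplies them. This step combines a multivariate form of expectation dependence [18] with the single large jump principle familiar from [5], and assumes no regular variation.

Sections 2 and 3 give the model and the assumptions, and Section 4 the results. Section 5 discusses their scope and Section 6 works out three examples. The remaining proofs are collected in Section 7.

## 2. MODEL AND DEFINITIONS

Lipschitz constants refer to the $\ell^1$ norm.

**Definition 2.1.** A square integrable sequence $X_t=(X_t^1,\dots,X_t^d)$ is quasi-associated if, for all disjoint finite sets $I,J$ and all bounded Lipschitz functions $f,g$,

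$$\big|\mathrm{Cov}\big(f(X_I),g(X_J)\big)\big|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{r\in I}\sum_{t\in J}\sum_{l,m\le d}\big|\mathrm{Cov}(X_r^l,X_t^m)\big|. \tag{2.1}$$

By truncation, (2.1) then holds for unbounded Lipschitz functions too.

**Definition 2.2.** A sequence $(X_t)$ in a separable Hilbert space $H$ is quasi-associated relative to an orthonormal basis $(e_l)$ if, with $X_t^l=\langle X_t,e_l\rangle$, inequality (2.1) holds for every $d$.

Let $\mathcal M$ be the set of laws on $\mathbb R$ with mean $0$ and variance $1$, and let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d. with law $\mu\in\mathcal M$. For a real filter $a\in\ell^2(\mathbb Z)$, put

$$W_t=\sum_j a_j\,\varepsilon_{t-j}. \tag{2.2}$$

Every single index $\langle\theta,X_t\rangle$ of a functional linear process

$$X_t=\sum_{j\ge0}\varepsilon_{t-j}\,u_j,\qquad u_j\in H,\quad \sum_j\|u_j\|^2<\infty, \tag{2.3}$$

has this form. Our object is the set of admissible laws

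$$\mathcal Q(a)=\{\mu\in\mathcal M:\ (W_t)\text{ is quasi-associated}\}.$$

It always contains $N(0,1)$, by [16].

## 3. ASSUMPTIONS AND NOTATION

The letter $C$ denotes finite constants. Put

$$\gamma(k)=\sum_j a_ja_{j+k},\qquad \bar\gamma(k)=\sum_j|a_ja_{j+k}|,$$

$$\kappa(a)=\max\big\{c\in[0,1]:\ |\gamma(k)|\ge c\,\bar\gamma(k)\ \text{ for all }k\ge1\big\}.$$

Thus $\kappa(a)=1$ means that no sum $\gamma(k)$ contains terms of both signs. Let $s_k=1$ if $\gamma(k)\ge0$ and $s_k=-1$ otherwise. Each statement below specifies which of the following assumptions it uses.

**(H₁)** $\mu$ is the law of $T(Z)$, where $Z$ is standard normal and, for some $0<\ell\le L<\infty$,
$$\ell\le \frac{T(x)-T(y)}{x-y}\le L\qquad (x\ne y).$$
We then write $\Delta=(L^2-\ell^2)/(L^2+\ell^2)$.

**(H₂)** $a_j=0$ for $j<0$, and $a_j=\mathrm{Re}(A\lambda^j)+o(\rho^j)$ as $j\to\infty$. Here $A\in\mathbb C\setminus\{0\}$, $\lambda=\rho e^{\mathrm i\omega}$, $0<\rho<1$, and $\omega/\pi$ is irrational.

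**(H₃)** In the setting of (H₂), the number $G=A\sum_{j\ge0}a_j\lambda^j$ is not real.

**(H₄)** $\mu$ has moments of all orders.

### Comments on the assumptions

An example of (H₁) is the *two-piece law*, for which $T$ has slope $\ell$ on $(-\infty,0)$ and slope $L$ on $(0,\infty)$. It belongs to $\mathcal M$ after centring and scaling, and it is not Gaussian if $\ell<L$.

Assumption (H₂) describes a damped cycle. It implies $|a_j|\le C\rho^j$ and

$$\gamma(k)=\mathrm{Re}(G\lambda^{|k|})+o(\rho^{|k|}),\qquad |k|\to\infty. \tag{3.1}$$

So (H₃) says that the oscillations of $\gamma$ at $+\infty$ and at $-\infty$ are out of phase. For AR(2) models it follows from (H₂).

We use three classical theorems, found in [11] and [12].

- *Darmois–Skitovich.* If two linear forms in finitely many independent variables are independent, each variable with a nonzero coefficient in both forms is normal.
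- *Cramér.* If a sum of two independent variables is normal, so is each term.
- *Marcinkiewicz.* If $e^P$ is a characteristic function and $P$ is a polynomial, then $\deg P\le2$.

## 4. MAIN RESULTS

### 4.1. Filters that admit non-Gaussian innovations

**Theorem 4.1.** *For every $a\in\ell^2(\mathbb Z)$, we have $\mathcal Q(a)=\mathcal M$ if and only if $\kappa(a)=1$.*

**Theorem 4.2.** *(i) If $\mu$ satisfies (H₁) with $\Delta\le\kappa(a)$, then $\mu\in\mathcal Q(a)$. In particular, $\mathcal Q(a)$ contains non-Gaussian laws whenever $\kappa(a)>0$.*

*(ii) Let $a=(a_0,a_1,a_2)$ with $a_1\neq0$ and $a_0a_2<0$. A two-piece law belongs to $\mathcal Q(a)$ if and only if $\Delta\le\kappa(a)$.*

In (ii), $\kappa(a)=|a_0+a_2|/|a_0-a_2|$ takes every value in $[0,1)$. Hence the bound in (i) cannot be improved at any value of $\kappa$. The proofs rest on three lemmas.

**Lemma 4.1.** *Let $V_t=\sum_j\alpha_{tj}\varepsilon_j$, $t\in I\cup J$, be finitely many linear forms with square summable coefficients. Put $\gamma_{rt}=\sum_j\alpha_{rj}\alpha_{tj}$ and $\bar\gamma_{rt}=\sum_j|\alpha_{rj}\alpha_{tj}|$. Let $f,g$ be $1$-Lipschitz and $D=\mathrm{Cov}(f(V_I),g(V_J))$.*

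*(i) For every $\mu\in\mathcal M$, $|D|\le\sum_{I\times J}\bar\gamma_{rt}$.*

*(ii) If $f$ and $g$ are the $\ell^1$ norms, then $\sup_{\mu\in\mathcal M}D=\sum_{I\times J}\bar\gamma_{rt}$.*

*(iii) If (H₁) holds and $|\gamma_{rt}|\ge\Delta\bar\gamma_{rt}$ on $I\times J$, then $|D|\le\sum_{I\times J}|\gamma_{rt}|$.*

Part (i) is a standard consequence of the inequality of [2], included for completeness.

**Lemma 4.2.** *Let $\mu\in\mathcal Q(a)$ and let $I\subset\mathbb Z\setminus\{0\}$ be finite. If $F$ is bounded, Lipschitz and nondecreasing in each variable $s_tx_t$, $t\in I$, then $\mathbb E[W_0F(W_I)]\ge0$.*

**Lemma 4.3.** *In the setting of Theorem 4.2(ii), a two-piece law in $\mathcal Q(a)$ satisfies $\Delta\le\kappa(a)$.*

Theorem 4.1 follows from Lemma 4.1(i), and from Lemma 4.1(ii) with $I=\{0\}$ and $J=\{k\}$. Theorem 4.2 follows from Lemmas 4.1(iii) and 4.3.

### 4.2. Gaussian rigidity

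**Theorem 4.3.** *Assume (H₂).*

*(i) The only law in $\mathcal Q(a)$ that satisfies (H₄) is $N(0,1)$.*

*(ii) If (H₃) also holds, then $\mathcal Q(a)=\{N(0,1)\}$.*

Part (ii) assumes no moment beyond the second. The proof has two steps. The first uses the lags at which $\gamma(k)$ is much smaller than $\rho^k$.

**Lemma 4.4.** *Under (H₂), there are infinitely many $j$ such that $a_j\ne0$ and $|a_l|\ne|a_j|$ for all $l\ne j$.*

**Lemma 4.5.** *Assume (H₂) and (H₄). Suppose that, for every bounded $1$-Lipschitz function $h$,*

$$|\mathrm{Cov}(h(W_0),W_k)|\le C|\gamma(k)|+o(\rho^k),\qquad k\to\infty. \tag{4.1}$$

*Then $\mu=N(0,1)$.*

The second step finds an orthant that is increasing in the sense of Lemma 4.2, but which a single large innovation can reach only by making $W_0$ negative. Put $w_t=-\mathrm{Re}(\lambda^t)$ for $t\in\mathbb Z$.

**Lemma 4.6.** *Under (H₂)–(H₃), there is an integer $N\ge4$ such that, for all $y\in\mathbb R$ and $j\in\mathbb Z$, the inequalities*

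$$s_t\,(y\,a_{t-j}-w_t)\ge-2/N,\qquad 0<|t|\le N, \tag{4.2}$$

*imply $y\,a_{-j}\le-3/4$.*

By Lemma 4.2, this negative contribution must be compensated by events involving several innovations. That forces light tails.

**Lemma 4.7.** *Under (H₂)–(H₃), every $\mu\in\mathcal Q(a)$ satisfies (H₄).*

Since (2.1) implies (4.1), Lemma 4.5 proves Theorem 4.3(i). Lemma 4.7 then gives (ii).

### 4.3. ARMA models

A causal ARMA$(p,q)$ filter is given by $\sum_j a_jz^j=\Theta(z)/\Phi(z)$. Here $\Theta(z)=1+\sum_{l\le q}\vartheta_lz^l$, and $\Phi(z)=1-\sum_{l\le p}\phi_lz^l$ has no zero in the closed unit disc. Its *roots* are the zeros of $z^p\Phi(1/z)$. A root of largest modulus is called *dominant*.

**Corollary 4.1.** *Let $a$ be a causal AR(2) filter. If its roots are real, then $\mathcal Q(a)=\mathcal M$. Otherwise write them as $\rho e^{\pm\mathrm i\omega}$ with $0<\omega<\pi$.*

*(i) If $\omega\in\{\pi/3,\pi/2,2\pi/3\}$, then $\mathcal Q(a)=\mathcal M$.*

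*(ii) If $\omega/\pi$ is irrational, then $\mathcal Q(a)=\{N(0,1)\}$.*

*(iii) Let $\omega/\pi$ be rational with reduced denominator $m\ge4$. If one of $\gamma(1),\dots,\gamma(m)$ vanishes, then $\mathcal Q(a)=\{N(0,1)\}$. If none does, $\mathcal Q(a)$ contains some non-Gaussian laws but not all.*

**Corollary 4.2.** *(i) For a finite moving average, $\mathcal Q(a)$ contains a non-Gaussian law if and only if $\kappa(a)>0$.*

*(ii) Let $p\ge1$ and $q\ge0$. For Lebesgue almost every causal parameter $(\phi,\vartheta)$, the set $\mathcal Q(a)$ contains a non-Gaussian law if and only if the dominant root is real.*

### 4.4. Functional time series

Definition 2.2 leaves the basis free. No choice of basis removes the obstruction.

**Theorem 4.4.** *Let $(X_t)$ be given by (2.3), with $\|u_j-\mathrm{Re}(\lambda^jv)\|=o(\rho^j)$. Here $\lambda$ is as in (H₂) and $v$ is a nonzero vector of the complexification of $H$. Under (H₄), $(X_t)$ is quasi-associated relative to some orthonormal basis if and only if $\mu=N(0,1)$.*

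This applies to the functional autoregression $X_t=\Psi X_{t-1}+\varepsilon_tu$ when $\Psi$ is compact, its only eigenvalues of largest modulus are an algebraically simple pair $\lambda,\bar\lambda$ as above, and the spectral projection $P_\lambda u$ is nonzero. Indeed $u_j=\Psi^ju$, and one takes $v=2P_\lambda u$.

## 5. DISCUSSION AND APPLICATIONS

### 5.1. On checking quasi-association

Lemma 4.1 concerns arbitrary linear forms, so it applies to the coordinates of (2.3) in a given basis. Theorems 4.1 and 4.2(i) therefore hold for Definition 2.2, with $\kappa$ computed over the cross-covariances of all pairs of coordinates at nonzero lags. This gives a check that involves only the coefficients and the ratio $L/\ell$.

By contrast, causal ARMA processes with absolutely continuous innovations are geometrically absolutely regular [13], whether or not their roots are real. For such non-Gaussian innovations and a non-real dominant root, mixing always holds, while quasi-association fails for almost every parameter.

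### 5.2. On the single index model

Our negative results concern the hypothesis of quasi-association, and not the behaviour of kernel estimators. Let $W_t=\langle\theta,X_t\rangle$ and $Y_t=r(W_t)+\xi_t$, with $r$ Lipschitz and $(\xi_t)$ i.i.d. and independent of $(\varepsilon_t)$. Integrating out the errors and using Lemma 4.1(i) gives, for disjoint $I,J$ and every $\mu\in\mathcal M$,

$$\big|\mathrm{Cov}\big(f(W_I,Y_I),g(W_J,Y_J)\big)\big|\le(1+\mathrm{Lip}(r))^2\,\mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\bar\gamma(i-j).$$

For causal ARMA filters, $\bar\gamma$ decays geometrically. Arguments that use (2.1) only through a geometric bound on its weights can thus be run with $\bar\gamma$. The change of weights is necessary: under (H₂) and (H₄), Lemma 4.5 shows that multiplying the right side of (2.1) by a constant admits no non-Gaussian law.

### 5.3. On what is not settled

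We do not describe all of $\mathcal Q(a)$ when $0<\kappa(a)<1$, and we do not claim that $\kappa(a)=0$ forces normality for every filter. Under (H₂), the case where $G$ is real and some moment is infinite remains open.

## 6. THREE EXAMPLES

Table 1 shows the three regimes for $W_t=\phi_1W_{t-1}+\phi_2W_{t-2}+\varepsilon_t$. All entries are exact.

**Table 1:** Admissible innovations for three AR(2) models.

| $(\phi_1,\phi_2)$ | Angle | $\kappa(a)$ | Admissible laws |
|---|---|---|---|
| $(1/2,-1/4)$ | $\omega=\pi/3$ | $1$ | all |
| $(1,-1/2)$ | $\omega=\pi/4$ | $3/5$ | not all, but all those in (H₁) with $L\le2\ell$ |
| $(1/2,-1/2)$ | $\cos2\omega=-3/4$ | $0$ | only $N(0,1)$ |

In the first model, $\gamma(1)>0$, $\gamma(2)<0$ and $\gamma(3)<0$. The product of the three pairwise covariances is negative for the times $\{0,1,2\}$ and positive for $\{0,1,3\}$. So no deterministic change of signs $\pm W_t$ makes this process positively or negatively associated.

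In the second model, $(a_0,\dots,a_3)=(1,1,1/2,0)$ and $a_{j+4}=-a_j/4$. Cancellation occurs only at lags $k\equiv2\pmod4$, where $|\gamma(k)|/\bar\gamma(k)=(\frac12-\frac18)/(\frac12+\frac18)=\frac35$.

In the third model, $\omega/\pi$ is irrational, because the only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ [14]. With the binomial innovations of [1], this process is not quasi-associated. More generally, $\phi_1^2/|\phi_2|=2+2\cos2\omega$. Hence a causal AR(2) model with rational coefficients and non-real roots admits a non-Gaussian law only if $\phi_1^2/|\phi_2|\in\{0,1,2,3\}$.

## 7. PROOFS OF THE INTERMEDIATE RESULTS

### Proof of Lemma 4.1

Let $D_n$ be the covariance obtained by restricting the forms to $|j|\le n$. The $L^2$ truncation error does not depend on $\mu$, so $D_n\to D$ uniformly on $\mathcal M$.

(i) Decompose both truncated functions into martingale differences along $\varepsilon_{-n},\dots,\varepsilon_n$. Given the earlier innovations, the $j$-th difference for $f$ is a centred function of $\varepsilon_j$ with Lipschitz constant at most $\sum_{r\in I}|\alpha_{rj}|$. Its $L^2$ norm is bounded by the same number, since $\mathrm{Var}\,h(\varepsilon_0)=\frac12\mathbb E(h(\varepsilon_0)-h(\varepsilon_1))^2$. The same holds for $g$. Orthogonality and the Cauchy–Schwarz inequality give the claim.

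(ii) Let $\varepsilon_j$ equal $\pm\nu^{-1/2}$ with probability $\nu/2$ each, and $0$ otherwise. Fix $n$ and let $\nu\to0$. For the truncated forms, $\mathbb E|V_t|=O(\nu^{1/2})$. Two or more innovations are nonzero with probability $O(\nu^2)$, so

$$\mathbb E|V_rV_t|=\sum_{|j|\le n}|\alpha_{rj}\alpha_{tj}|+O(\nu).$$

Sum over $I\times J$, let $\nu\to0$ and then $n\to\infty$, and combine with (i).

(iii) By mollification we may take $f,g$ of class $C^1$, with partial derivatives bounded by $1$. Let $Z,Z'$ be independent standard Gaussian vectors and $Z^u=uZ+\sqrt{1-u^2}\,Z'$. For Lipschitz $F_1,F_2$, the Gaussian covariance identity [10] reads

$$\mathrm{Cov}(F_1(Z),F_2(Z))=\int_0^1\mathbb E\langle\nabla F_1(Z),\nabla F_2(Z^u)\rangle\,du.$$

Write $\varepsilon_j=T(Z_j)$, apply this identity to $D_n$, and let $n\to\infty$. We obtain

$$|D|\le\sum_{I\times J}\int_0^1\mathbb E|\Gamma_{rt}(u)|\,du,\qquad \Gamma_{rt}(u)=\sum_j\alpha_{rj}\alpha_{tj}\,T'(Z_j)T'(Z_j^u),$$

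where the series converges uniformly. Each product $T'(Z_j)T'(Z_j^u)$ lies in $[\ell^2,L^2]$. With $M=(L^2+\ell^2)/2$, it follows that

$$|\Gamma_{rt}(u)-M\gamma_{rt}|\le M\Delta\,\bar\gamma_{rt}\le M|\gamma_{rt}|.$$

So $\Gamma_{rt}(u)$ lies between $0$ and $2M\gamma_{rt}$, and never changes sign. The identity in dimension one gives $\int_0^1\mathbb E[T'(Z_j)T'(Z_j^u)]\,du=\mathrm{Var}\,\varepsilon_j=1$. Therefore

$$\int_0^1\mathbb E|\Gamma_{rt}(u)|\,du=\Big|\int_0^1\mathbb E\,\Gamma_{rt}(u)\,du\Big|=|\gamma_{rt}|.\qquad\square$$

### Proof of Lemma 4.2

We may assume $\mathrm{Lip}(F)\le1$. The function $f(x)=\sum_{t\in I}s_tx_t-F(x)$ has difference quotients in $[0,1]$ with respect to each variable $s_tx_t$. Hence $\mathrm{Lip}(f)\le1$, and (2.1) gives

$$\sum_{t\in I}|\gamma(t)|-\mathbb E[W_0F(W_I)]=\mathrm{Cov}(f(W_I),W_0)\le\sum_{t\in I}|\gamma(t)|.\qquad\square$$

### Proof of Lemma 4.3

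Reversing time exchanges $a_0$ and $a_2$, so we may assume $a_0a_1<0$. Let $\psi(u)=\log\mathbb Ee^{u\varepsilon_0}$. Then $2\psi(u)/u^2$ tends to $L^2$ at $+\infty$ and to $\ell^2$ at $-\infty$. By convexity, $\psi'(u)/u$ has the same limits.

For $u\ne0$, apply Lemma 4.2 with $I=\{-1\}$ and $F(x)=s_1u^{-1}\min(e^{ux},n)$, and let $n\to\infty$. This gives

$$0\le\frac{s_1}{u}\,\frac{\mathbb E[W_0e^{uW_{-1}}]}{\mathbb Ee^{uW_{-1}}}=\frac{s_1}{u}\big(a_1\psi'(ua_0)+a_2\psi'(ua_1)\big).$$

The limits as $u\to\pm\infty$ are, in some order, $s_1a_1(a_0L^2+a_2\ell^2)$ and $s_1a_1(a_0\ell^2+a_2L^2)$. Their product is nonnegative, that is,

$$(L^2+\ell^2)^2(a_0+a_2)^2-(L^2-\ell^2)^2(a_0-a_2)^2\ge0.$$

This is the inequality $\Delta\le\kappa(a)$. $\square$

### Proof of Lemma 4.4

Write $a_j=|A|\rho^j(\cos\beta_j+\eta_j)$, where $\beta_j=j\omega+\arg A$ and $\eta_j\to0$. The sequence $(\beta_j)$ is equidistributed modulo $2\pi$. Fix $c\in(\rho,1)$. The set $\mathcal J=\{j\ge j_0:|\cos\beta_j|\ge c\}$ has positive density. If $j_0$ is large, then $|a_l|<|a_j|$ whenever $j\in\mathcal J$ and $l>j$.

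Suppose the lemma is false. After increasing $j_0$, each $j\in\mathcal J$ has a partner $l(j)\in[0,j)$ with $|a_{l(j)}|=|a_j|$. The values $|a_j|$, $j\in\mathcal J$, are distinct. So $l(\cdot)$ is injective and tends to infinity. With $d(j)=j-l(j)$,

$$|\cos\beta_{l(j)}+\eta_{l(j)}|=\rho^{d(j)}\,|\cos\beta_j+\eta_j|. \tag{7.1}$$

Fix $d\ge1$. Along the indices with $d(j)=d$, equation (7.1) gives $P_d(\beta_j)\to0$, where $P_d(\beta)=\cos^2(\beta-d\omega)-\rho^{2d}\cos^2\beta$. This trigonometric polynomial has positive mean, hence finitely many zeros modulo $2\pi$. By equidistribution, these indices have density zero.

Fix $K\ge1$. If $d(j)>K$ and $j$ is large, (7.1) gives $|\cos\beta_{l(j)}|\le2\rho^K$. Since $l(\cdot)$ is injective and $l(j)<j$, the upper density of these indices is at most the density of $\{l:|\cos\beta_l|\le2\rho^K\}$. The latter tends to $0$ as $K\to\infty$.

Thus $\mathcal J$ has density zero, a contradiction. $\square$

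### Proof of Lemma 4.5

Choose $\zeta$ with $|\zeta|=1$ and $\mathrm{Re}(G\zeta)=0$, and integers $k_n\to\infty$ with $e^{\mathrm ik_n\omega}\to\zeta$. By (3.1), $\rho^{-k_n}\gamma(k_n)\to0$. By dominated convergence, $(\rho^{-k_n}a_{j+k_n})_{j\ge0}$ tends in $\ell^2$ to $b_j=\mathrm{Re}(A\zeta\lambda^j)$.

Put $B=\sum_{j\ge0}b_j\varepsilon_{-j}$. The innovations with positive index are independent of $W_0$, so (4.1) yields

$$\mathbb E[B\,h(W_0)]=\lim_n\rho^{-k_n}\,\mathrm{Cov}(h(W_0),W_{k_n})=0$$

for all bounded Lipschitz $h$. Hence $\mathbb E[B\mid W_0]=0$.

By (H₄), the series defining $B$ and $W_0$ converge in every $L^q$, and $\mathbb E[BW_0^r]=0$ for all integers $r\ge0$. Each term in the expansion of a joint cumulant of $(B,W_0,\dots,W_0)$ contains such a factor. If $c_m$ is the $m$-th cumulant of $\mu$, it follows that

$$c_m\sum_jb_ja_j^{m-1}=0,\qquad m\ge2. \tag{7.2}$$

For even $m$, the sum equals $\sum_{x>0}\sigma(x)x^{m-2}$, where $\sigma(x)=\sum_{j:|a_j|=x}a_jb_j$. At most one $b_j$ vanishes, since $\omega/\pi$ is irrational. So Lemma 4.4 shows that $\sigma$ is not identically zero. Also $\sum_x|\sigma(x)|<\infty$, and the values $|a_j|$ accumulate only at $0$. The largest $x$ with $\sigma(x)\ne0$ therefore dominates the sum as $m\to\infty$. By (7.2), $c_m=0$ for all large even $m$.

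The symmetric variable $\varepsilon_0-\varepsilon_1$ thus has finitely many nonzero cumulants. Its exponential moment series is the Taylor series of an entire function $e^{P}$, with $P$ a polynomial. By monotone convergence, $\mathbb E\cosh(z(\varepsilon_0-\varepsilon_1))$ is finite for real $z$, so the characteristic function is $e^{P(\mathrm it)}$. The theorems of Marcinkiewicz and Cramér show that $\varepsilon_0$ is normal. $\square$

### Proof of Lemma 4.6

Let $c\in\mathbb C$. If $c\notin[0,\infty)G$, there is a unit complex number $\zeta$ with $\mathrm{Re}(G\zeta)>0>\mathrm{Re}(c\zeta)$. Letting $t\to+\infty$ with $e^{\mathrm it\omega}\to\zeta$ and using (3.1), we find infinitely many $t>0$ with $s_t\mathrm{Re}(c\lambda^t)<0$.

For $t\to-\infty$, (3.1) reads $\rho^{-|t|}\gamma(t)=\mathrm{Re}(\bar Ge^{\mathrm it\omega})+o(1)$. So if $c\notin[0,\infty)\bar G$, there are infinitely many $t<0$ with $s_t\mathrm{Re}(c\lambda^t)<0$.

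By (H₃), these two half-lines meet only at $0$, and neither contains $1$. Consequently:

(a) if $s_t\mathrm{Re}(c\lambda^t)\ge0$ for all $t\ne0$, then $c=0$;

(b) $s_tw_t>0$ for infinitely many $t<0$.

Suppose that for every $N\ge4$ some pair $(y_N,j_N)$ satisfies (4.2) and $y_Na_{-j_N}>-3/4$. For $t$ as in (b) and $N$ large, (4.2) forces $a_{t-j_N}\ne0$, hence $j_N\le t$. Thus $j_N\to-\infty$. Put $z_N=y_NA\lambda^{-j_N}$. By (H₂), for each fixed $t$,

$$y_Na_{t-j_N}=\mathrm{Re}(z_N\lambda^t)+o(|z_N|). \tag{7.3}$$

If $|z_N|\to\infty$ along a subsequence, divide (4.2) by $|z_N|$. A limit point of $z_N/|z_N|$ then contradicts (a). So $(z_N)$ is bounded.

By (4.2) and (7.3), every limit point $z$ satisfies $s_t\mathrm{Re}((z+1)\lambda^t)\ge0$ for all $t\ne0$. By (a), $z_N\to-1$. Now (7.3) at $t=0$ gives $y_Na_{-j_N}\to-1$, a contradiction. $\square$

### Proof of Lemma 4.7

Suppose $\mathbb E|\varepsilon_0|^q<\infty$ for some $q\ge2$. We show that

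$$\mathbb P(|\varepsilon_0|\ge x)=O(x^{-2q}),\qquad x\to\infty. \tag{7.4}$$

Then the moment of order $3q/2$ is finite, and iteration from $q=2$ proves the lemma.

Take $N$ from Lemma 4.6, put $\delta=1/N$, and define

$$E_x=\big\{s_t\,(W_t/x-w_t)\ge-\delta\ \text{ for }0<|t|\le N\big\}.$$

The indicator of $E_x$ is a bounded pointwise limit of functions allowed in Lemma 4.2. Hence

$$\mathbb E[W_0\mathbf 1_{E_x}]\ge0. \tag{7.5}$$

*Removing the largest innovation.* The numbers $\alpha_j=\max_{|t|\le N}|a_{t-j}|$ are summable. Put

$$U_j=\alpha_j|\varepsilon_j|,\qquad S=\sum_jU_j,\qquad R=S-\max_jU_j,\qquad Q=\sum_{j\ne l}U_jU_l.$$

Then $Q=\sum_jU_j(S-U_j)\ge SR$. By independence and Minkowski's inequality, $\|Q\|_q\le(\sum_j\alpha_j)^2\|\varepsilon_0\|_q^2<\infty$. On $\{R>\delta x\}$ we have $(\delta x)^{2q}\le S(\delta x)^{2q-1}\le Q^q$, because $S\ge R$. Therefore

$$\mathbb P(R>\delta x)\le Cx^{-2q},\qquad \mathbb E[S\,\mathbf 1_{\{R>\delta x\}}]\le Cx^{1-2q}. \tag{7.6}$$

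*Upper bound for $\mathbb P(E_x)$.* On $E_x\cap\{R\le\delta x\}$, let $j$ maximize $U_j$ and put $y=\varepsilon_j/x$. Then $|W_t/x-ya_{t-j}|\le\delta$ for $|t|\le N$, so (4.2) holds. Lemma 4.6 gives $W_0/x\le-3/4+\delta\le-1/2$. Since $|W_0|\le S$, inequality (7.5) implies

$$\frac x2\,\mathbb P\big(E_x\cap\{R\le\delta x\}\big)\le\mathbb E[S\,\mathbf 1_{\{R>\delta x\}}].$$

Together with (7.6), this gives $\mathbb P(E_x)\le Cx^{-2q}$.

*Lower bound for $\mathbb P(E_x)$.* Fix $\sigma\in\{-1,1\}$. Let $j\to-\infty$ along a sequence on which $A\lambda^{-j}/|A\lambda^{-j}|\to-\sigma$, and put $y=\sigma/|A\lambda^{-j}|$. By (H₂), $ya_{t-j}\to w_t$ for each $t$. We can thus fix an index $j$, a number $y$ of sign $\sigma$, and $\eta>0$ such that

$$|u\,y\,a_{t-j}-w_t|\le\delta/2\qquad\text{for }|t|\le N,\ 1\le u\le1+\eta.$$

By independence,

$$\mathbb P(E_x)\ge\mathbb P\Big(1\le\frac{\varepsilon_j}{xy}\le1+\eta\Big)\;\mathbb P\Big(\max_{|t|\le N}|W_t-a_{t-j}\varepsilon_j|\le\frac{\delta x}2\Big),$$

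and the last factor tends to $1$.

The two bounds give $\mathbb P(x\le\sigma\varepsilon_0\le(1+\eta)x)\le Cx^{-2q}$ for large $x$. Summing over the points $x(1+\eta)^n$, $n\ge0$, for each sign $\sigma$, proves (7.4). $\square$

### Proof of Corollary 4.1

Suppose the roots are real, with $|\lambda_2|\le|\lambda_1|$. The case $\lambda_1=0$ is trivial. Otherwise $a_j=\lambda_1^j\sum_{l=0}^j(\lambda_2/\lambda_1)^l$, and the sum is nonnegative. All nonzero products $a_ja_{j+k}$ have the sign of $\lambda_1^k$, so Theorem 4.1 applies.

For non-real roots, $a_j=\rho^j\sin((j+1)\omega)/\sin\omega=\mathrm{Re}(A\lambda^j)$ with $A=2/(1-e^{-2\mathrm i\omega})$. The number $G$ equals

$$G_0(\lambda)=\frac{2}{(1-\rho^2)(1-e^{-2\mathrm i\omega})(1-\rho^2e^{2\mathrm i\omega})}. \tag{7.7}$$

The denominator has imaginary part $(1-\rho^2)^2\sin2\omega$. If $\omega/\pi$ is irrational, (H₂) and (H₃) hold, and Theorem 4.3 gives (ii).

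Now let $\omega/\pi$ have reduced denominator $m$. For $j\ge0$, the product $a_ja_{j+k}$ is a positive multiple of $h_k(u)=\sin u\,\sin(u+k\omega)$ at $u=(j+1)\omega$. The function $h_k$ has period $\pi$, and $u$ runs modulo $\pi$ through the $m$ multiples of $\pi/m$.

If $m$ divides $k$, then $h_k=\pm\sin^2$. Otherwise $h_k$ vanishes at exactly two of these $m$ points. For $m\le3$ it therefore never takes both signs on them, which proves (i).

For $m\ge4$, the same count shows that $\bar\gamma(k)>0$ for all $k$. Choose $k\ge1$ with $k\omega\equiv2\pi/m\pmod\pi$. Then $h_k(-\pi/m)$ and $h_k(\pi/m)$ have opposite signs, so $\kappa(a)<1$ and $\mathcal Q(a)\ne\mathcal M$.

Moreover, $a_{j+m}=\tau a_j$ for $j\ge0$, where $\tau=\lambda^m$ is real. Hence $|\gamma(k)|/\bar\gamma(k)$ has period $m$ in $k\ge1$. If none of $\gamma(1),\dots,\gamma(m)$ vanishes, then $\kappa(a)>0$ and Theorem 4.2 applies.

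Finally, suppose $\gamma(k)=0$ and $\mu\in\mathcal Q(a)$. By (2.1), $W_0$ and $W_k$ are independent. With $V_l=\sum_{n\ge0}\tau^n\varepsilon_{-l-nm}$,

$$W_0=\sum_{l=0}^{m-1}a_lV_l,\qquad W_k=\sum_{l=0}^{m-1}a_{l+k}V_l+\sum_{j=1}^ka_{k-j}\varepsilon_j.$$

Some $l$ has $a_la_{l+k}\ne0$, since $\bar\gamma(k)>0$. That $V_l$ is normal by the Darmois–Skitovich theorem, and so is $\varepsilon_{-l}$ by Cramér's theorem. $\square$

### Proof of Corollary 4.2

(i) If $\kappa(a)>0$, use Theorem 4.2. If $\kappa(a)=0$, some $k$ has $\gamma(k)=0<\bar\gamma(k)$. Quasi-association makes $W_0$ and $W_k$ independent, and the Darmois–Skitovich theorem applies.

(ii) The causal parameters form an open set, which is connected by the deformation $\Phi(uz)$, $0\le u\le1$. Each $\gamma(k)$ is real analytic on this set and is nonzero at $\Phi=1-z/2$, $\Theta=1$. So almost everywhere no $\gamma(k)$ vanishes.

Almost everywhere the roots are also simple and nonzero. Near such a parameter, the real roots and the moduli and arguments of the conjugate pairs are smooth coordinates for $\phi$. Outside a null set, there is therefore either a single dominant root $\lambda$, which is real, or a single dominant pair $\lambda,\bar\lambda$ with $\omega/\pi$ irrational. By Fubini's theorem we may also assume $\Theta(\lambda)\Theta(1/\lambda)\ne0$.

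If $\lambda$ is real, partial fractions give $a_j\sim A\lambda^j$ with $A\ne0$. Then $\gamma(k)/\lambda^k\to A\Theta(\lambda)/\Phi(\lambda)\ne0$, while $\bar\gamma(k)\le C|\lambda|^k$. So $\kappa(a)>0$, and Theorem 4.2 applies.

If $\lambda$ is not real, write $\Phi(z)=(1-\lambda z)(1-\bar\lambda z)\Phi_1(z)$. Partial fractions give (H₂), with

$$G=G_0(\lambda)\,\frac{\Theta(\lambda)\Theta(1/\lambda)}{\Phi_1(\lambda)\Phi_1(1/\lambda)}.$$

For fixed $\lambda$, the condition $G\in\mathbb R$ reads

$$\mathrm{Im}\Big(G_0(\lambda)\,\Theta(\lambda)\Theta(1/\lambda)\,\overline{\Phi_1(\lambda)\Phi_1(1/\lambda)}\Big)=0.$$

This is a polynomial equation in the coefficients of $\Theta$ and $\Phi_1$, and by (7.7) it fails at $\Theta=\Phi_1=1$. Its solutions $(\lambda,\Phi_1,\Theta)$ thus form a null set. The map to $(\phi,\vartheta)$ is smooth between spaces of equal dimension, so the image is null too. Hence (H₃) holds almost everywhere in this case, and Theorem 4.3 applies. $\square$

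### Proof of Theorem 4.4

A Gaussian sequence is quasi-associated relative to every basis, by [16] or by Lemma 4.1(iii) with $\Delta=0$.

Conversely, suppose that Definition 2.2 holds for $(e_l)$. We have

$$\langle u_j,e_l\rangle=\mathrm{Re}(A_l\lambda^j)+o(\rho^j),\qquad A_l=\langle\mathrm{Re}\,v,e_l\rangle+\mathrm i\langle\mathrm{Im}\,v,e_l\rangle.$$

Let $d$ be the first index with $A_d\ne0$. The filter of $W_t=X_t^d$ satisfies (H₂). For $m<d$ and $l\le d$,

$$\mathrm{Cov}(X_0^l,X_k^m)=\sum_{j\ge0}\langle u_j,e_l\rangle\langle u_{j+k},e_m\rangle=o(\rho^k).$$

Let $h$ be bounded and $1$-Lipschitz. Apply (2.1) in dimension $d$, with $I=\{0\}$, $J=\{k\}$, $g(x)=x_d$ and

$$f(x)=\pm h(x_d)+\sum_{l<d}x_l\,\mathrm{sgn}\,\mathrm{Cov}(X_0^l,X_k^d).$$

Both functions are $1$-Lipschitz. The terms $|\mathrm{Cov}(X_0^l,X_k^d)|$, $l<d$, appear on both sides and cancel. What remains is

$$|\mathrm{Cov}(h(W_0),W_k)|\le|\gamma(k)|+o(\rho^k).$$

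Lemma 4.5 gives $\mu=N(0,1)$. $\square$
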